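# A Converse to the Semidefinite Condition for Power Flow Insolvability in Lossless Inductive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite condition of Molzahn, Lesieutre, and DeMarco certifies that the power flow equations have no solution above a computable loading $\eta$. We prove a converse for connected, lossless, inductive networks of any topology with PQ, PV, and slack buses. If no PQ bus injects reactive power, a solution exists at every loading up to $\eta/(170K)$, where $K$ has order $g\min\{\sqrt{n/g},\sqrt{\log(n\kappa)},1+\tau\}$. Here $n$ is the number of buses, $g$ is the number of voltage-controlled buses, $\kappa$ is the ratio of the strongest to the weakest line, and $\tau$ is the largest value of $|P|/|Q|$ at a PQ bus. With $\eta$ replaced by its minimum with an explicit overvoltage limit, the result holds for arbitrary injections. For large $n$, and when line ratios of at least $n^{10}$ are admitted, the order of $K$ is optimal in all four parameters, and improving it beyond a constant factor by any method is NP-hard.

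## I. Introduction

Planning and contingency studies often produce power flow cases on which an iterative solver fails. The analyst must then determine whether a solution exists and how far the case lies from the solvability boundary. Molzahn, Lesieutre, and DeMarco [1] gave a rigorous partial answer using the semidefinite relaxation of [2]. They proved that a connected, lossless, inductive network can serve any injections once its controlled voltages are high enough. They then used a semidefinite program (SDP) to bound the required voltage from below. Equivalently, the SDP gives an upper bound $\eta$ on the factor by which the injections can be scaled.

These two results leave a gap. The existence proof does not say what voltage is high enough, and failure of the insolvability test does not imply solvability. On the IEEE 118-bus system, [1] reports $\eta\approx3.27$ and finds no solution beyond a loading of about $3.18$.

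Later work adds reactive power limits and sum-of-squares certificates [3], which can be tightened at increasing cost [4]. Convex tests are exact for radial PQ networks with a uniform R/X ratio [5] and for direct-current grids [6]. Reference [7] gives a sufficient condition for convexity of the solvability set, and [8] decides solvability within a prescribed domain of voltages.

Conditions guaranteeing existence form a second line of work. References [9]–[11] treat meshed networks with fixed source phasors, [12] treats radial lossless networks with PV buses, and [13], [14] treat meshed networks with all voltage magnitudes fixed. With operating limits imposed, feasibility is NP-hard [15], [16]. We know of no earlier bound on the ratio of $\eta$ to the true loading limit for general meshed networks with both PV and PQ buses.

In this paper, we determine the worst-case order of that ratio for lossless inductive networks whose PQ buses do not inject reactive power. Theorem 1 gives an explicit form of the existence result of [1], under the same network hypotheses, in terms of the same SDP. It makes both margins of [1] two-sided. For example, if the number of controlled buses is bounded and load power factors stay away from unity, the SDP margin is within a constant factor of the true margin, whatever the number of loads. Theorem 2 gives matching examples and a matching hardness result, provided that line ratios of $n^{10}$ are allowed. The examples exclude all solutions, including low-voltage ones. The constants are not optimized, and the results concern worst-case growth rather than accuracy on typical test systems.

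Section II describes the model. Section III proves the existence theorem, and Section IV derives the two-sided margins. Section V constructs systems with large duality gap. Section VI shows that the restrictions on losses and reactive injections cannot simply be dropped.

## II. Power Flow Equations Overview

### A. Network Model

Consider a connected network with $n\ge2$ buses: a slack bus $0$, a set $\mathcal{PV}$, and a set $\mathcal{PQ}$. Let $\mathcal G=\{0\}\cup\mathcal{PV}$ and $g=|\mathcal G|$. The admittance matrix is $j\mathbf B$, where $\mathbf B$ is real and symmetric and $\mathbf B_{ik}>0$ on every line. We assume that the PQ block of $-\mathbf B$ is positive definite, which is automatic without shunts. We call such a network *lossless and inductive*.

As in [12], we normalize by the open-circuit voltages $E$. These equal the set points on $\mathcal G$ and satisfy $(\mathbf BE)_i=0$ on $\mathcal{PQ}$. They are positive because the PQ block of $-\mathbf B$ is a nonsingular M-matrix and the network is connected. Write the phasor at bus $i$ as $E_iV_i$. Give each line the weight $c_{ik}=\mathbf B_{ik}E_iE_k$, and let $(LV)_i=\sum_kc_{ik}(V_i-V_k)$.

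The quantity $Q+jP$ at bus $i$ equals $\bar V_i(LV)_i-|V_i|^2E_i(\mathbf BE)_i$. The last term is real and vanishes on $\mathcal{PQ}$. The power flow equations at *loading* $t\ge0$ are therefore

$$
\begin{aligned}
\operatorname{Im}\big(\bar V_i(LV)_i\big)&=tP_i&&(i\ne0),\\
\operatorname{Re}\big(\bar V_i(LV)_i\big)&=tQ_i&&(i\in\mathcal{PQ}),\\
V_0=1,\quad|V_k|&=1&&(k\in\mathcal{PV}).
\end{aligned}\tag{1}
$$

The true margin $\eta^*$ is the supremum of the loadings at which (1) has a solution. We also set

$$
\kappa=\frac{\max c_{ik}}{\min c_{ik}},\qquad\tau=\max_{i\in\mathcal{PQ}}\frac{|P_i|}{|Q_i|}\in[0,\infty].
$$

The first ratio is taken over lines. In the second, $0/0$ and an empty maximum count as zero.

### B. Semidefinite Relaxation

Replacing $V_i\bar V_k$ by the entries of a Hermitian matrix $W$ gives

$$
\begin{aligned}
\min_{W\succeq0}\ W_{00}\quad\text{subject to}\quad
&\textstyle\sum_kc_{ik}\operatorname{Im}W_{ik}=P_i&&(i\ne0),\\
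&\textstyle\sum_kc_{ik}(W_{ii}-\operatorname{Re}W_{ik})=Q_i&&(i\in\mathcal{PQ}),\\
&W_{kk}=W_{00}&&(k\in\mathcal{PV}).
\end{aligned}\tag{2}
$$

The SDP of [1] is the dual of (2), and the power injection margin $\eta\in(0,\infty]$ is the reciprocal of its optimal value. Weak duality gives $\eta^*\le\eta$.

The minimum in (2) is attained and equals $1/\eta$. To see this, note first that the polar Jacobian of (1) at $V=\mathbf 1$ is block diagonal, with two positive definite grounded Laplacians as blocks. Small loadings are thus solvable, and rescaling a solution shows that (2) is feasible. The dual is strictly feasible because the form

$$
g^{-1}\sum_{k\in\mathcal G}|V_k|^2+\varepsilon\sum_{i\in\mathcal{PQ}}\operatorname{Re}\big(\bar V_i(LV)_i\big)
$$

is positive definite for small $\varepsilon>0$. Strong duality applies.

If $W^*$ is optimal and $t\le\eta$ is finite, then

$$
W=tW^*+(1-tW^*_{00})\mathbf 1\mathbf 1^T\tag{3}
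$$

is feasible for the injections $(tP,tQ)$ and has $W_{kk}=1$ on $\mathcal G$.

### C. Notation

For positive line weights $a$, let $L_a$ be the Laplacian. Let $X_a$ be the inverse of its PQ block, extended by zeros. This matrix is symmetric and entrywise nonnegative. Omitted subscripts mean $a=c$. Vector inequalities are entrywise, and $\|\cdot\|$ is the maximum norm. A vector $f$ is *harmonic* at $i$ if $(L_af)_i=0$.

For an antisymmetric function $\psi$ on the lines, put $\Gamma_a(\psi)_i=\sum_ka_{ik}|\psi_{ik}|^2$. Write $\nabla f_{ik}=f_i-f_k$. Sums over $e$ count each line once. We use the standard identities

$$
f=H_af+X_aL_af,\qquad L_a|f|^2=2\operatorname{Re}(\bar fL_af)-\Gamma_a(\nabla f),\tag{4}
$$

where each entry of $H_af$ is a convex combination of the values of $f$ on $\mathcal G$. In particular, every solution of (1) satisfies

$$
|V|^2+X\Gamma(\nabla V)=\mathbf 1+2tXQ.\tag{5}
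$$

## III. Solution Existence Proof

Let $Q^\pm$ be the positive and negative parts of $Q$. Define the overvoltage limit $\eta_Q=1/(2\|XQ^+\|)$, which is infinite when no PQ bus injects reactive power. Put

$$
\Lambda=4+2\ln(n^3\kappa),\qquad K_0=\min\{\sqrt{gn},\,g\sqrt\Lambda\},\qquad K=\min\{K_0,\,g(3+2\tau)\}.
$$

Note that $K\ge\sqrt2$.

**Theorem 1.** *For every connected, lossless, inductive network and all injections $P,Q$, the equations (1) have a solution with $\|V-\mathbf 1\|<1/12$ at every finite loading*

$$
0\le t\le\frac{\min\{\eta,\eta_Q\}}{170K}.
$$

The proof has four steps. We first extract from the SDP an active power flow whose reactive losses cause a bounded voltage drop. We next bound the angles that such a flow can produce in a linear network. We then show that the voltage-drop bound survives the change of line weights caused by the true voltages. These facts give an a priori estimate for solutions of (1), and a degree argument gives existence.

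### A. Flows Obtained from the Relaxation

**Lemma 1.** *Let $0<T\le\frac12\min\{\eta,\eta_Q\}$ be finite. There is a real antisymmetric $\phi$ such that*

$$
TP_i=\sum_kc_{ik}\phi_{ik}\ \ (i\ne0),\qquad|\phi|\le1,\qquad\|X\Gamma(\phi)\|\le1.
$$

*Moreover, $\|X|TQ|\|\le1$.*

*Proof.* Take $W$ from (3) with $t=2T$. Put $w_i=W_{ii}$, $d_{ik}=w_i+w_k-2\operatorname{Re}W_{ik}\ge0$, and $D_i=\sum_kc_{ik}d_{ik}$. The reactive constraints read $Lw+D=4TQ$ on $\mathcal{PQ}$. By (4),

$$
w+X(D+4TQ^-)=\mathbf 1+4TXQ^+\le2.
$$

Hence $w\le2$, $XD\le2$, and $X|TQ|\le\frac12+\frac14$.

Set $\phi=\frac12\operatorname{Im}W$, so that $|\phi|\le1$. The Cauchy–Schwarz inequality gives $|W_{ik}-W_{ii}|^2\le w_id_{ik}$. Thus $\phi_{ik}^2\le d_{ik}/2$ and $X\Gamma(\phi)\le1$. ∎

### B. An Estimate for Linear Networks

The following lemma is the source of the factor $K$. Logarithmic estimates for electrical flows also appear, for a different purpose, in [17].

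**Lemma 2.** *Let $a$ be line weights with $\max a/\min a\le2\kappa$. Let $\psi$ be real and antisymmetric with $|\psi|\le1$ and $\|X_a\Gamma_a(\psi)\|\le1$, and put $F_i=\sum_ka_{ik}\psi_{ik}$. Let $h$ be real and harmonic outside a set $\mathcal B\supseteq\mathcal G$. Suppose that $h$ takes at most $g+1$ values on $\mathcal B$ and that $\sum_i(L_ah)_i^+\le1$. Then*

$$
\Big|\sum_ih_iF_i\Big|\le\sum_ea_e|\psi_e||\nabla h_e|\le\sqrt3K_0,\tag{6}
$$

$$
\Big|\sum_ih_iF_i\Big|\le g\big(3\sqrt3+2\|X_a|F|\|\big).\tag{7}
$$

*Proof.* The first inequality in (6) is summation by parts.

*Step 1: two boundary values.* Let $\omega$ be nonconstant, harmonic outside $\mathcal B$, and equal to $0$ or $1$ at each bus of $\mathcal B$. Then $0\le\omega\le1$. Put $C=\sum_ea_e(\nabla\omega_e)^2$. Summing $L_a\omega$ over $\{\omega>y\}$ shows that, for almost every $y\in(0,1)$,

$$
\sum_{e\text{ crossing level }y}a_e|\nabla\omega_e|=C.\tag{8}
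$$

Let $f=\omega(1-\omega)$. Outside $\mathcal B$, (4) gives $L_af=\Gamma_a(\nabla\omega)$. On $\mathcal B$ we have $f=0$, and so $L_af\le0$ there. Therefore $f\le X_a\Gamma_a(\nabla\omega)$. By the symmetry of $X_a$,

$$
\sum_if_i\mu_i\le2C\|X_a\mu\|\qquad\text{for all }\mu\ge0.\tag{9}
$$

For $e=\{i,k\}$, define

$$
\xi_e=\omega_i(1-\omega_k)+\omega_k(1-\omega_i)=f_i+f_k+(\nabla\omega_e)^2.
$$

Clearly $\xi_e\ge|\nabla\omega_e|$. Also $\xi_e\ge\min\{y,1-y\}$ whenever $\omega_k\le y\le\omega_i$. Indeed, for $y\le\frac12$ we have $\xi_e\ge y+\omega_k(1-2y)$, and the other case is symmetric. From (9) and $|\psi|\le1$,

$$
\sum_ea_e\psi_e^2\xi_e\le3C.\tag{10}
$$

Let $A=\sum_ea_e$ and $y_0=C/(2A)\le\frac12$. Consider $\sum_ea_e(\nabla\omega_e)^2/\xi_e$, omitting lines with $\xi_e=0$. Lines with $\xi_e\le y_0$ contribute at most $Ay_0=C/2$. By (8), the others contribute at most

$$
C\int_0^1\frac{dy}{\max\{y_0,\min\{y,1-y\}\}}=2C\Big(1+\ln\frac AC\Big).
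$$

We have $A\le\frac12n^2\max a$. Applying Cauchy–Schwarz along a path from value $0$ to value $1$ gives $C\ge n^{-1}\min a$. Hence $A/C\le n^3\kappa$, and the whole sum is at most $C\Lambda$. Together with (10), this yields

$$
\sum_ea_e|\psi_e||\nabla\omega_e|\le C\sqrt{3\Lambda}.\tag{11}
$$

Next let $\chi=3\omega^2-2\omega^3$. Then $|\omega-\chi|\le f$. Since $6y(1-y)\le6\min\{\xi_e,\frac14\}\le3\sqrt{\xi_e}$ between the end values of $e$, we also have $|\nabla\chi_e|\le3\sqrt{\xi_e}|\nabla\omega_e|$. Apply (9) to $\sum_i(\omega_i-\chi_i)F_i$. Apply summation by parts, Cauchy–Schwarz, and (10) to $\sum_i\chi_iF_i$. The result is

$$
\Big|\sum_i\omega_iF_i\Big|\le C\big(3\sqrt3+2\|X_a|F|\|\big).\tag{12}
$$

*Step 2: general $h$.* Decomposing the boundary values into level sets gives $h=\text{const}+\sum_{l=1}^p\gamma_l\omega^l$ with $p\le g$ and $\gamma_l>0$. Here $\omega^l$ is as in Step 1, with energy $C_l$, and equals one on the subset $S_l$ of $\mathcal B$. The sets $S_l$ are nested.

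If $S_{l'}\subseteq S_l$, then $(\omega^{l'})^TL_a\omega^l=\sum_{i\in S_{l'}}(L_a\omega^l)_i\ge0$, because $\omega^l$ is maximal on $S_{l'}$. Consequently

$$
\gamma_lC_l\le(\omega^l)^TL_ah=\sum_{i\in S_l}(L_ah)_i\le1.
$$

Summing (12) over $l$ and using $\sum_iF_i=0$ proves (7). Summing (11) gives the bound $g\sqrt{3\Lambda}$ in (6).

For the remaining bound, (10) gives $\sum_ea_e\psi_e^2|\nabla h_e|\le3g$. The values of $h$ have at most $n-1$ gaps. The lines crossing any one gap carry total current at most one, so $\sum_ea_e|\nabla h_e|\le n-1$. Cauchy–Schwarz now gives the bound $\sqrt{3gn}$. ∎

### C. Changing the Line Weights

A bounded change of weights can alter $X$ greatly. The change needed here has additional structure. The next lemma is a discrete analogue of the invariance of BMO norms under a change of measure [18].

**Lemma 3.** *Let $x$ be real with $\|x-\mathbf 1\|\le1/12$ and $\|X\Gamma(\nabla x)\|\le1/5$. Put $a_{ik}=c_{ik}x_ix_k$. Then $\|X_a\mu\|\le\frac{15}4\|X\mu\|$ for all $\mu\ge0$.*

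*Proof.* By scaling, it suffices to assume $\|X\mu\|\le1$ and prove $\|X_a\mu\|\le\frac{15}4$. Put $R=X(\mu+5\Gamma(\nabla x))$ and $f=R-R^2/8$. Then $0\le R\le2$, $0\le f\le\frac32$, and $|\nabla f|\le|\nabla R|$. By (4), $Lf\ge\frac12LR+\frac18\Gamma(\nabla R)$ on $\mathcal{PQ}$. At a PQ bus $i$, using $x_i^2\ge\frac45$,

$$
\begin{aligned}
(L_af)_i&=x_i^2(Lf)_i+x_i\sum_kc_{ik}(x_k-x_i)(f_i-f_k)\\
&\ge\tfrac12x_i^2(LR)_i+\tfrac18x_i^2\Gamma(\nabla R)_i-x_i\sqrt{\Gamma(\nabla x)_i\Gamma(\nabla R)_i}\\
&\ge\tfrac12x_i^2(LR)_i-2\Gamma(\nabla x)_i\ \ge\ \tfrac25\mu_i.
\end{aligned}
$$

Since $f=0$ on $\mathcal G$, (4) gives $X_a\mu\le\frac52f\le\frac{15}4$. ∎

### D. Increasing the Loading

We now prove Theorem 1. Take any $T$ allowed in Lemma 1 and rescale the injections so that $T=1$. It suffices to solve (1) for $0\le t\le1/(85K)$. We claim that, for these loadings, every solution with $\|V-\mathbf 1\|\le1/12$ satisfies

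$$
\|V-\mathbf 1\|\le7Kt.\tag{13}
$$

Since $t<1/100$, (5) and Lemma 1 give $X\Gamma(\nabla V)\le1-(11/12)^2+2t\le1/5$.

*PV buses.* Write $V_i=x_i(1+jz_i)$ with $x,z$ real, and put $a_{ik}=c_{ik}x_ix_k$. Lemma 3 applies, and $\max a/\min a\le2\kappa$. The active equations become exactly $(L_az)_i=tP_i$ for $i\ne0$, with $z_0=0$.

Let $\psi_{ik}=\phi_{ik}/(2.2\,x_ix_k)$. Then $|\psi|\le1$ and $F_i=P_i/2.2$ for $i\ne0$. Lemmas 1 and 3 give

$$
\|X_a\Gamma_a(\psi)\|\le\frac{15}4\cdot\frac54\cdot\frac1{2.2^2}\le1,\qquad\|X_a|F|\|\le\frac{15\,\tau}{4\cdot2.2}\le\sqrt3\,\tau.
$$

For $k\in\mathcal{PV}$, solve $L_ah=e_k-e_0$ with $h_0=0$. Then $z_k=h^TL_az=2.2\,t\sum_ih_iF_i$. Lemma 2 with $\mathcal B=\mathcal G$ yields

$$
|V_k-1|\le|z_k|\le2.2\sqrt3\,Kt\le3.82Kt.\tag{14}
$$

*PQ buses.* Fix $i\in\mathcal{PQ}$, and put $h=Xe_i$ and $u=1/\bar V$. By (4),

$$
V_i=(HV)_i+t\sum_{l\in\mathcal{PQ}}h_lu_l(Q_l+jP_l).
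$$

The term $(HV)_i$ is within $3.82Kt$ of one by (14). Since $|u|\le12/11$, we have $|\sum h_lu_lQ_l|\le12/11$ and $|\sum h_lu_lP_l|\le12\tau/11$.

We can also sum the latter expression by parts. Lemma 2 applies with $a=c$, $\psi=\phi$, and $\mathcal B=\mathcal G\cup\{i\}$. Using $|\nabla u|\le(12/11)^2|\nabla V|$ and Cauchy–Schwarz,

$$
\begin{aligned}
\Big|\sum_lh_lu_lP_l\Big|
&\le\frac{12}{11}\sum_ec_e|\phi_e||\nabla h_e|+\frac12\sum_lh_l\sqrt{\Gamma(\phi)_l\Gamma(\nabla u)_l}\\
&\le\frac{12}{11}\sqrt3K_0+\frac12\Big(\frac{12}{11}\Big)^2\frac1{\sqrt5}.
\end{aligned}
$$

The smaller of the two bounds is at most $1.89K+0.27$. Hence $|V_i-1|\le(5.71K+1.37)t\le7Kt$, which proves (13).

*Existence.* Use the PV angles and the complex PQ voltages as coordinates. Let $\Omega$ be the product of intervals and discs defined by $\|V-\mathbf 1\|<1/12$. Since $7/85<1/12$, estimate (13) excludes solutions on $\partial\Omega$ throughout $0\le t\le1/(85K)$.

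At $t=0$, (13) shows that $V=\mathbf 1$ is the only solution in $\Omega$, and its Jacobian is nonsingular. The Brouwer degree is therefore $\pm1$. By homotopy invariance [19], a solution exists in $\Omega$ at every loading in the interval. ∎

## IV. Two-Sided Condition and Margins

In this section, assume that $Q_i\le0$ at every PQ bus, so that $\eta_Q=\infty$.

### A. Power Injection Margin

Combining Theorem 1 with the condition of [1] gives

$$
\frac{\eta}{170K}\le\eta^*\le\eta.\tag{15}
$$

A single SDP thus proves that the specified case is insolvable if $\eta<1$ and solvable if $\eta\ge170K$. Lemma 1 uses only the $2\times2$ principal submatrices of $W$ on the lines. The conclusion therefore also holds for the second-order cone relaxation of [20], with $\eta$ replaced by the largest loading feasible for that relaxation.

### B. Controlled Voltage Margin

Multiplying all controlled voltages by $\beta>0$ is equivalent to dividing the loading by $\beta^2$. Let $\underline V=E_0/\sqrt\eta$ be the lower bound on the slack voltage from [1]. With PV set points scaled in proportion, no solution exists for a slack voltage below $\underline V$. Theorem 1 adds that a solution exists for *every* positive slack voltage of at least $\sqrt{170K}\,\underline V$.

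### C. Single-Source Networks with Losses

Suppose that there are no PV buses or shunts and that all lines have the same impedance angle $\varphi\in[0,\pi/2]$. Take the admittance magnitudes times $E_0^2$ as weights. The equations then have the form (1), with $Q_i+jP_i$ replaced by $e^{j\varphi}(P_i-jQ_i)$. If $P_i,Q_i\le0$ at every PQ bus, the rotated reactive injections are nonpositive. Hence (15) holds with $g=1$ and with $\tau$ computed from the rotated injections.

## V. Systems with Large Duality Gap

Let $\mathcal C(n,g,\kappa,\tau)$ be the class of connected, lossless, inductive systems with $Q\le0$ whose four parameters are at most the listed values. In this section, $K$ is evaluated at the listed values. Since $K$ is nondecreasing in each parameter, (15) holds throughout the class.

**Theorem 2.** *There are absolute constants $\alpha>0$ and $n_0$ with the following properties. Suppose that $n\ge n_0$, $1\le g\le n$, $\kappa\ge n^{10}$, $\tau\in[0,\infty]$, and $\alpha K>1$.*

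*(a) Some system in $\mathcal C(n,g,\kappa,\tau)$ has $\eta\ge1$ and $\eta^*\le1/(\alpha K)$.*

*(b) Let $g,\kappa,\tau$ be integer-valued functions of $n$, with $\tau=\infty$ allowed. Suppose that they are computable in time polynomial in $n$ and meet the conditions above for all large $n$. Given $n$ in unary and a system in the class, it is NP-hard to distinguish solvability at $t=1$ from $\eta^*\le1/(\alpha K)$.*

When $\alpha K\le1$, the bound $\eta/\eta^*\ge\alpha K$ is trivial. The worst-case ratio $\eta/\eta^*$ is therefore $\Theta(K)$ for all $n\ge n_0$ and $\kappa\ge n^{10}$. Table I lists some cases. In the setting of (b), no polynomial-time algorithm returns $\hat\eta$ with $\eta^*\le\hat\eta<\alpha K\eta^*$ unless P = NP.

**Table I. Worst-case order of $\eta/\eta^*$**

| Controlled buses | Bound on $\kappa$ | Bound on $\tau$ | Order |
|---|---|---|---|
| $g$ | none | constant | $g$ |
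| $1$ | $n^{10}$ | none | $\sqrt{\log n}$ |
| $1$ | none | none | $\sqrt n$ |
| $g$ | none | none | $\sqrt{gn}$ |

The construction uses a chain along which the voltage angle must pass through $\pi$ once the loading exceeds a constant multiple of $1/K$. Small loads placed between buses then fail unless certain two-state buses encode a proper coloring. Two-state subnetworks were used for hardness in [16], where line limits enforce the states. Here no limits are available.

### A. Construction

A *probe* with threshold $\lambda$ is a PQ bus $p$ with $P_p=0$ and $Q_p=-C_p\lambda^2/4$, where $C_p=\sum_kc_{pk}$. Define its local mean by $M_p=C_p^{-1}\sum_kc_{pk}V_k$, and put $s=\lambda\sqrt t$. Its equation is $\bar V_pM_p=|V_p|^2+s^2/4$. For $s>0$, this is equivalent to

$$
|M_p|\ge s,\qquad V_p=\frac{M_p}2\Big(1\pm\sqrt{1-s^2/|M_p|^2}\Big).\tag{16}
$$

The two roots lie within $s^2/(2|M_p|)\le s/2$ of $M_p$ and of $0$, respectively. For $\lambda=0$, the value $V_p=M_p$ is a solution.

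Let $g'=\min\{g,\lfloor n/4\rfloor\}$. Let $\ell$ be the largest positive integer satisfying

$$
g'\ell^2\le n/4,\qquad\ell^2\le\tfrac1{20}\log_2\kappa,\qquad\ell\le\max\{1,\tau\}.
$$

Set

$$
m=\ell^2,\quad N=g'm-1,\quad\zeta_0=10^{-6},\quad\zeta=\zeta_0/\ell,\quad\epsilon=2^{-m}n^{-4}.
$$

Because $\kappa\ge n^{10}$, the product $g'\ell$ is at least an absolute constant times $K$. We may therefore fix $\alpha$ so small that $\alpha K>1$ implies $N\ge1$ and

$$
N\zeta\ge32\alpha K.\tag{17}
$$

All set points equal one, and there are no shunts.

*The chain.* Take buses $0,\dots,N$. Positive multiples of $m$ are PV buses, and the other nonslack buses are PQ. Line $k$ joins buses $k-1$ and $k$. If $m$ divides $k$, it is a *tie* of weight $c_k=\epsilon$. Otherwise it is a *feeder line* of weight $c_k=2^{-r}$, where $r$ is the remainder of $k$ modulo $m$. With $c_{N+1}=0$, set $P_k=\zeta(c_{k+1}-c_k)$. At the PQ buses, where $P_k<0$, set $Q_k=P_k/\ell$.

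Now let $\mathcal T$ be a family of three-element subsets of a vertex set, with at most $\sqrt n/4$ vertices and at most $\sqrt n/4$ triples. Add the following probes, all with threshold $1/20$.

1. For each vertex $v$, add a *variable* joined to the slack bus with weight one.
2. For each $1\le k\le N$, add a *guard*. Its local mean is $V_k$ if $k$ is PQ and $(V_{k-1}+V_k)/2$ if $k$ is PV.
3. For each perfect square $1\le k\le N$ and each $J\in\mathcal T$, add two *tests*. With $A_J=\frac13\sum_{v\in J}V_v$, their local means are $(V_0+V_k+A_J)/3$ for *type 0* and $(V_k+A_J)/2$ for *type 1*.

Each guard and test has total line weight $\epsilon^2$, divided among its neighbors in the proportions given by its local mean.

There are at most $n$ buses, and the weight ratio is at most $9/\epsilon^2=9\cdot4^mn^8\le\kappa$. PQ buses occur in the chain only if $\ell\ge2$, and in that case $\ell\le\tau$. The system therefore belongs to $\mathcal C(n,g,\kappa,\tau)$.

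We next record the chain equations. Let $w_k=|V_k|^2$ and $d_k=|V_k-V_{k-1}|^2$. Summing the active equations over buses $k,\dots,N$ gives

$$
\operatorname{Im}(V_{k-1}\bar V_k)=t\zeta+r_k.\tag{18}
$$

For a PQ bus $k$ of the chain, let $k'$ be the last PQ bus in its run of consecutive PQ buses. Summing the reactive equations over $k,\dots,k'$ gives

$$
w_{k-1}-w_k=d_k+2\sum_{l=k+1}^{k'}2^{k-l}d_l+\frac{2t}{c_k}\sum_{i=k}^{k'}|Q_i|+r_k'.\tag{19}
$$

The term $r_k$ collects the contributions of guard and test lines, divided by $c_k$. The term $r_k'$ does the same and also includes any tie leaving $k'$. Both are continuous functions of $V$ and are $O(n^{-3})$ when $\|V\|\le2$. All implied constants are absolute, and we take $n_0$ large enough to absorb them.

By taking differences, (18) and (19) are equivalent to the injection equations on the chain. Since $\sum_{i=k}^{k'}|P_i|\le\zeta c_k$, the right side of (19) has magnitude at most

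$$
3\max_{k\le l\le k'}d_l+2t\zeta_0/m+O(n^{-3}).\tag{20}
$$

### B. Solvable Cases

**Lemma 4.** *Give each vertex a color $\chi_v\in\{0,1\}$. Replace the thresholds of the tests by any numbers in $[0,\sqrt2/20]$. Suppose that, for $b=0,1$, the type-$b$ tests of triples colored entirely $b$ have threshold zero. Then the system is solvable at $t=1$.*

*Proof.* Consider the compact convex set of the following unknowns:

- angles $\delta_k\in[0,2\zeta]$ for $1\le k\le N$;
- numbers $\Delta_k\in[-3\zeta_0/m,3\zeta_0/m]$ for the feeder lines;
- variable voltages with $|V_v-\chi_v|\le1/100$;
- guard and test voltages with $|V_p|\le2$.

Put $w_k=1$ at controlled buses and $w_k=w_{k-1}-\Delta_k$ at the other chain buses. Set $V_k=\sqrt{w_k}\,e^{-j(\delta_1+\dots+\delta_k)}$. Then $|w_k-1|\le3\zeta_0$. On feeder lines, $d_k\le\Delta_k^2+4.04\zeta^2\le14\zeta_0^2/m$.

Define a map on this set as follows. Send $\delta_k$ to $\arcsin\big((\zeta+r_k)/\sqrt{w_{k-1}w_k}\big)$, which lies in $[0,2\zeta]$. Send $\Delta_k$ to the right side of (19), which lies in the required interval by (20).

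Send each variable to the root in (16) with the plus sign if $\chi_v=1$ and the minus sign otherwise. Since $M_v=1+O(n^{-3})$, this root is within $1/100$ of $\chi_v$.

Send each guard and test to the root with the plus sign, or to $M_p$ if its threshold is zero. Guards have $|M_p|\ge0.9$. If $J$ is not entirely colored $0$, then $\operatorname{Re}(1+V_k+A_J)\ge\frac13-0.011$. If $J$ is not entirely colored $1$, then $|V_k+A_J|\ge\frac13-0.011$. Every test with positive threshold thus has $|M_p|>0.1>\sqrt2/20$. These roots are well defined and have modulus at most $|M_p|\le2$.

The map is continuous and preserves the set. Brouwer's theorem gives a fixed point, which satisfies (18), (19), and all probe equations. ∎

### C. Insolvable Cases

Call a two-coloring *proper* if no triple is monochromatic.

**Lemma 5.** *If the system of Section V-A is solvable at some $t\ge32/(N\zeta)$, then $\mathcal T$ has a proper two-coloring.*

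*Proof.* Let $V$ be a solution and put $s=\sqrt t/20$. By (5), $\|V\|\le1$, and so the guard of bus $1$ forces $s\le1$. The lower bound on $t$ gives

$$
t\zeta\ge32/n,\qquad s\ge n^{-1/2},\qquad s\zeta\ge\zeta_0/n.
$$

These quantities dominate the error terms below. We also have $t\zeta\le400\zeta_0s$.

*Magnitudes.* The guards force $|V_i|\ge s$ at every PQ bus of the chain. Summing $(LV)_i=t(Q_i+jP_i)/\bar V_i$ over $i=k,\dots,k'$ shows that on every feeder line

$$
\sqrt{d_k}\le\sqrt2\,t\zeta/s+O(n^{-3})\le600s\zeta.
$$

Now sum (19) from the preceding controlled bus and use (20). This gives

$$
1-w_k\le3\cdot600^2\zeta_0^2s^2+800\zeta_0s^2+O(n^{-2})\le s/100.
$$

Thus $1-s/100\le|V_k|\le1$ along the whole chain.

*Angles.* Let $\delta_k\in(-\pi,\pi]$ be the argument of $V_{k-1}\bar V_k$. By (18), $t\zeta/2\le\sin\delta_k\le1.1\,t\zeta$. Suppose that $\cos\delta_k\le0$. On a feeder line this would give $d_k>1$, a contradiction. On a tie it would give

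$$
|V_{k-1}+V_k|\le s/100+\sqrt2\sin\delta_k<2s,
$$

which contradicts the guard. Hence $t\zeta/2\le\delta_k\le2t\zeta$ for every $k$.

Put $\Theta_k=\delta_1+\dots+\delta_k$. The largest square not exceeding $N$ is at least $N/4$, and there $\Theta\ge t\zeta N/8>\pi$. Let $q$ be least with $\Theta_{q^2}\ge\pi$. Then $q\ge2$ and $(q-1)^2t\zeta/2<\pi$. It follows that

$$
0\le\Theta_{q^2}-\pi\le2t\zeta(2q-1)\le6\sqrt{2\pi t\zeta}\le0.31s.
$$

Therefore $|V_{q^2}+1|\le0.32s$.

*Coloring.* By (16), each variable lies within $0.51s$ of $0$ or of $1$. Color it accordingly, choosing either color if both apply. If a triple were entirely colored $b$, its type-$b$ test at bus $q^2$ would have $|M_p|\le(0.32+0.51)s/2<s$. This contradicts (16). ∎

### D. Proof of Theorem 2

Apply Lemma 4 twice. First color every vertex $1$, giving type-0 tests threshold $\sqrt2/20$ and type-1 tests threshold zero. Then exchange the roles of $0$ and $1$. Call the two solutions $V$ and $V'$.

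Probe loads are proportional to squared thresholds. The matrix $\frac12(VV^*+V'V'^*)$ is therefore feasible in (2) for the original system, and it has $W_{00}=1$. Thus $\eta\ge1$ for every family $\mathcal T$.

For (a), let $\mathcal T$ consist of all ten triples on five vertices. It has no proper two-coloring, so Lemma 5 and (17) give $\eta^*\le1/(\alpha K)$.

For (b), we use the fact that deciding whether a family of triples has a proper two-coloring is NP-complete [21]. Given $\mathcal T$, choose a sufficiently large $n$, polynomial in its size. The system has rational data and can be built in polynomial time. If a proper coloring exists, Lemma 4 with all thresholds equal to $1/20$ gives a solution at $t=1$. Otherwise, Lemma 5 and (17) give $\eta^*\le1/(\alpha K)$. ∎

## VI. Systems with Losses or Reactive Injections

### A. One Lossy Line

Bound (15) fails when PV buses are joined by a lossy line, however small its R/X ratio $r>0$. Take a slack bus and PV buses $1$ and $2$, all with unit set points. Join $0$ to $1$ by a lossless line of weight $\epsilon$, and join $1$ to $2$ with admittance $r-j$. Attach a probe, bus $3$, to buses $1$ and $2$ by lossless lines of weight $\epsilon/2$. Specify $P_1=P_2=r$ and $Q_3=-\epsilon/8$.

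These injections are the average of those produced by $V=(1,1,-1,0)$ and $V=(1,1,1,\frac12)$. Hence $\eta\ge1$.

In a solution at loading $t>0$, let $\delta$ be the angle across the lossy line. By (16), $|V_3|\le1$ and $t\le1+\cos\delta$. The two active equations read

$$
r(1-\cos\delta)\pm\sin\delta=tr+O(\epsilon).
$$

Thus $\sin\delta=O(\epsilon)$ and $t\le1-|\cos\delta|+O(\epsilon/r)$. For fixed $r$, it follows that $\eta^*\to0$ as $\epsilon\to0$, although $K\le\sqrt{12}$.

### B. Reactive Power Injection at PQ Buses

The term $\eta_Q$ cannot be removed from Theorem 1. Start from a system in Theorem 2(a). It is insolvable at $t=1$ but has a relaxed solution $W$ with $W_{00}=1$. Let $P_k^W,Q_k^W$ be the injections that $W$ produces at $k\in\mathcal G$.

Add a new slack bus, joined to every $k\in\mathcal G$ with weight $b$. Convert each such $k$ to a PQ bus with injections $P_k^W$ and $Q_k^W+b$. Bordering $W$ with zeros gives a feasible point of (2) with objective zero, so the new system has $\eta=\infty$.

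Suppose that it also has $\eta^*=\infty$. Take solutions at loadings $t\to\infty$ and divide them by $\sqrt t$. They remain bounded, because the sum of the reactive equations is a positive definite quadratic form plus a bounded linear term. A limit point $V$ solves the equations at unit loading with zero voltage at the new slack bus. With $L$ the original Laplacian, it satisfies the original injection equations and

$$
b|V_k|^2+\operatorname{Re}\big(\bar V_k(LV)_k\big)=b+Q_k^W\qquad(k\in\mathcal G).
$$

Summing all reactive equations bounds $V$ on $\mathcal G$ uniformly for $b\ge1$. By (4) and $Q\le0$ at the original PQ buses, all of $V$ is then uniformly bounded.

If this occurred for arbitrarily large $b$, we would have $|V_k|\to1$ on $\mathcal G$. A limit point, rotated so that $V_0=1$, would solve the original system, which is impossible. For all large $b$, the new system therefore has $\eta^*<\infty=\eta$.

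## VII. Conclusion and Future Work

For connected, lossless, inductive networks whose PQ buses do not inject reactive power, the semidefinite insolvability condition has a converse. Its power injection margin is within a factor $170K$ of the true margin, and its controlled voltage margin is within a factor $\sqrt{170K}$. When line ratios of $n^{10}$ are allowed, the order of $K$ is attained, and no polynomial-time method improves it by more than a constant factor unless P = NP.

Several questions remain. The constants in Theorems 1 and 2 are far apart, and Theorem 1 is much more conservative than the gaps observed in [1]. Our lower bound does not cover networks with nearly equal line weights. Section VI rules out a direct extension to lossy networks with PV buses, but single-source networks with unequal R/X ratios may still admit a converse.
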